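# The Memory Cost of Improving on Round-Robin for Minimizing Age with HARQ over Large Token Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent round-robin (RR-P) needs no channel knowledge and runs on a token ring. With hybrid ARQ (HARQ) over fading channels, its Age of Information (AoI) is known to be within 6.4% of the optimum in large networks. We determine how far this guarantee can be improved if each terminal keeps one of $M$ states between token visits. All terminals run the same randomized protocol without a common clock, and the token passes instantly and carries no data. Let $\gamma(M)$ be the best worst-case relative AoI gap as the number of terminals grows. For the fading model, and for the finite-blocklength model with decay rate $0.5$, we prove that one bit is useless: $\gamma(2)=\gamma(1)$ is the gap of RR-P. For the same models, $\gamma(3)=1/24$ and $\gamma(4)=1/48$ exactly. For the fading model and for every decay rate, $M\gamma(M)$ converges to an explicit constant, given by the rotation number of a circle map. For the fading model this constant lies between $0.193$ and $0.201$.

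## I. Introduction

Age of Information (AoI) [1] measures how old the receiver's latest update from a source is. When many terminals share an unreliable channel, a small average AoI requires each terminal to be served regularly, at a rate matched to its channel. Kadota *et al.* [2] quantified this by a square-root lower bound for standard ARQ. Jiang [3] showed that thresholds computed from the channel statistics attain that bound in large networks.

Taking turns is simpler. Kaul and Yates [4] analyzed it with a cap on the attempts per turn. Removing the cap gives persistent round-robin (RR-P), which can be arbitrarily far from optimal under standard ARQ [2]. Under HARQ, however, Jiang [5] proved that the asymptotic gap of RR-P is at most 6.4% for a fading model and at most 6.2% for a finite-blocklength model with decay rate $0.5$ (see also the journal version [6]). Learning schedulers for HARQ have been evaluated numerically [7], and memory has been studied as a resource for the throughput and delay of random access [8]. We know of no earlier bound on the memory that terminals need to improve the guarantee of [5].

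We keep the two features that recommend RR-P in [5], channel-agnostic operation and token passing, and give each terminal $M$ states. For identical, unsynchronized terminals on a large ring with a free, data-less token, we prove the following. The first two items concern the two models just named. The third allows any decay rate.

**One bit does not help.** No two-state protocol has a smaller worst-case gap than RR-P, whatever use it makes of retry limits, probing or random skipping.

**Three and four states are solved exactly.** The optimal gaps are $1/24$ and $1/48$. They are attained by waiting one extra round after any update that needed a retransmission.

**Each further bit asymptotically halves the gap.** The optimal gap is $(c+o(1))/M$, and we identify $c$.

The order $1/M$ also appears in estimating a coin's bias with $M$ states [9]–[11]. That lower bound does not apply here, because a terminal may take arbitrarily many samples during one visit. Our lower bound holds even for terminals initialized with knowledge of their channels. The obstruction is that a terminal must remember its channel while it counts silent rounds.

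Section II gives the model, Section III the main results, and Section IV their numerical values. Longer proofs are in the appendices.

## II. System Model

There are $N$ terminals and one receiver. Time is slotted, one terminal transmits per slot, and fresh packets are generated at will. If $\Delta_n(k)$ is the age of terminal $n$ in slot $k$, the objective is

$$
\bar\Delta=\limsup_{T\to\infty}\frac1{TN}\sum_{k=1}^T\sum_{n=1}^N\mathbb E[\Delta_n(k)].
$$

### A. Status Updates with HARQ

Each terminal has a parameter $p\in[0,1]$ and receives perfect ACK/NACK feedback. A packet that has failed $r$ times fails again with probability $p\kappa_r$, independently of everything else. Following [5],

$$
\kappa_r=\frac1{r+1}\ \ \text{(Model 1, fading)},\qquad \kappa_r=\lambda^r,\ 0<\lambda<1\ \ \text{(Model 2, finite blocklength)}.
$$

Repeating a packet until it is delivered takes on average

$$
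\mu(p)=\sum_{k\ge0}p^k\kappa_0\cdots\kappa_{k-1}
$$

slots. Thus $\mu(0)=1$, $\mu'\ge1$, and $\bar\mu:=\mu(1)>2$. In Model 1, $\mu(p)=e^p$. We write

$$
\rho=\sqrt{\bar\mu},\qquad \zeta=\sqrt\rho,\qquad \gamma_{\rm RR}=\frac{(\rho-1)^2}{4\rho}=\frac{(\zeta+1/\zeta)^2}{4}-1 .
$$

For a profile $(p_1,\dots,p_N)$, let $\langle f\rangle=N^{-1}\sum_nf(p_n)$. Let $\bar\Delta_{\rm opt}$ be the optimum over all causal schedulers that know the profile. We use the lower bound of [5, Lemma 3, Eq. (10)]:

$$
\bar\Delta_{\rm opt}\ge \frac N2\langle\sqrt\mu\rangle^2. \tag{1}
$$

### B. State, Action and Problem Formulation

A token visits the terminals in cyclic order. Passing it takes no time and conveys no information.

**Definition 1.** An *$M$-state protocol* is a randomized rule, common to all terminals and independent of $N$, of the following form.

- When the token arrives, the terminal is in one of $M$ states.
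- It makes zero or more transmissions. Each carries a fresh packet or repeats the pending packet of this visit.
- It then drops any undelivered packet, selects its next state and passes the token.

Decisions may depend on the arrival state, private coins and all feedback received during the visit. For every state and every $p$, the visit length has a finite second moment.

The state includes everything kept between visits, timers and age counters among them. RR-P is a one-state protocol, as are the rules of [4]. Working memory within a visit is free, except in Theorem 4.

The arrival states of a terminal form a Markov chain that depends only on its own $p$. Terminals have no common clock: they start independently, each from a stationary law $\pi_p$ of its chain. If several stationary laws exist, the designer may choose $\pi_p$ as a function of $p$. This freedom only strengthens our lower bounds, since our constructions have a unique stationary law for every $p$.

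The worst-case gap of a protocol and its optimal value are

$$
\Gamma=\limsup_{N\to\infty}\ \sup_{p_1,\dots,p_N}\frac{\bar\Delta}{\bar\Delta_{\rm opt}}-1,\qquad \gamma(M)=\inf_{M\text{-state protocols}}\Gamma .
$$

We may assume that every recurrent class charged by $\pi_p$ makes deliveries, since otherwise the AoI is infinite.

A *cycle* consists of the visits that follow a delivering visit, up to and including the next delivering visit. Let $D$ be the number of visits in a cycle and $A$ the number of slots the terminal uses in it. Expectation for a steady-state cycle is written $\mathbb E_p$.

**Lemma 1.** From any starting state from which delivery is almost sure, $\mathbb E[A]\ge\mu(p)$. If $p=1$, then $\mathbb E[A]\ge\bar\mu+\mathbb E[I]$, where $I$ indicates that the first nonempty visit delivers nothing.

*Proof.* Let $v(r)$ be the mean number of further attempts needed by a packet that has failed $r$ times. Then $v(0)=\mu(p)$ and $v(r)=1+p\kappa_rv(r+1)$. Also $v$ is nonincreasing, because $\kappa_r$ is.

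Define a potential equal to $v(r)$ while such a packet is pending, $v(0)$ while none is, and $0$ after the first delivery. Until that delivery, each transmission lowers the potential by one in expectation. Each dropped packet raises it by at least $v(0)-v(1)\ge0$, and this difference equals one when $p=1$. The potential is bounded, so optional stopping gives both claims. ∎

## III. The Optimal Gap with $M$ States

### A. Reduction to a Single Terminal

Let $H$ be the steady-state number of visits since the last delivering visit, with $H=0$ just after one. Call a set of values of $p$ *regular* if visit lengths have bounded second moments and $H$ has exponential tails, uniformly over the set and the charged recurrent classes. Every finite set is regular. For all our constructions, $[0,1]$ is regular. Put

$$
a(p)=\frac{\mathbb E_p[A]}{\mathbb E_p[D]},\qquad b(p)=\frac{\mathbb E_p[D^2]}{\mathbb E_p[D]} .
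$$

**Lemma 2.** Uniformly over profiles with values in a regular set, $\bar\Delta=\frac N2\langle a\rangle\langle b\rangle+O(1)$. Uniformly over all profiles, $\bar\Delta_{\rm opt}=(1+o(1))\frac N2\langle\sqrt\mu\rangle^2$.

*Proof.* See Appendix A. ∎

The second statement is the HARQ counterpart of the tightness result of [3]. Here it serves only as a normalization.

**Lemma 3.** Let $C\ge1$. If $\Gamma\le C^2-1$, then there is $\theta>0$ such that, for every $p\in[0,1]$ and $t=\theta\sqrt{\mu(p)}$,

$$
\mathbb E_p\!\left[D^2-2CtD+t^2A/\mu(p)\right]\le0. \tag{2}
$$

The converse holds if $[0,1]$ is regular.

*Proof.* Inequality (2) says that $f_p(\theta):=\theta a(p)+b(p)/\theta-2C\sqrt{\mu(p)}\le0$. Averaging this over a profile and applying the AM–GM inequality gives $\langle a\rangle\langle b\rangle\le C^2\langle\sqrt\mu\rangle^2$. With Lemma 2, this proves the converse.

Now suppose $\Gamma\le C^2-1$. Apply Lemma 2 to profiles with a fraction $\alpha$ of terminals at $p$ and the rest at $p'$. This gives

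$$
\min_{\theta>0}\,[\alpha f_p(\theta)+(1-\alpha)f_{p'}(\theta)]\le0\quad\text{for every }\alpha\in[0,1].
$$

The expression is convex in $\theta$ and linear in $\alpha$, and its minimizers lie in a compact interval. By the minimax theorem, some $\theta$ makes both $f_p$ and $f_{p'}$ nonpositive. The compact intervals $\{f_p\le0\}$ therefore meet pairwise, and so have a common point. ∎

We call $t$ the *target* of $p$. The targets fill the interval $[\theta,\rho\theta]$. By Lemma 1, (2) implies

$$
\mathbb E_p[D^2-2CtD+t^2]\le0. \tag{3}
$$

### B. Two Limits on Timekeeping

Small targets suffer from the integrality of $D$.

**Lemma 4.** Assume (2) for all $p$, and let $d\ge1$ be an integer.

(i) If a target satisfies $d(d-1)\le t^2\le d(d+1)$, then $t/d+d/t\le2C$.

(ii) If $C^2-1<\min\{\gamma_{\rm RR},\frac1{4d(d+1)}\}$, then $\theta>\sqrt{d(d+1)}$.

*Proof.* (i) No integer lies strictly between $d$ and $t^2/d$. Hence $D^2+t^2\ge(d+t^2/d)D$, and (3) gives the claim.

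(ii) By (i), a target equal to $\sqrt{k(k+1)}$ forces $C^2-1\ge\frac1{4k(k+1)}$. So no such number with $1\le k\le d$ is a target. If $\theta\le\sqrt{d(d+1)}$, all targets must then satisfy the hypothesis of (i) with one and the same integer $k$. One of $\theta/k$ and $\rho\theta/k$ lies outside $(1/\zeta,\zeta)$. Thus $2C\ge\zeta+1/\zeta$, which contradicts $C^2-1<\gamma_{\rm RR}$. ∎

Large targets need many states. The next lemma is a pathwise form of the variance bound for phase-type distributions, due to Aldous and Shepp [12] and, in discrete time, to Telek [13]. The martingale argument comes from [12].

**Lemma 5.** Start a cycle in a fixed state and let $m=\mathbb E[D]<\infty$. Let $R$ be the number of distinct arrival states in the cycle. There is a random variable $Q\ge0$ with $\mathbb E[Q]=\operatorname{Var}D$ such that, on every path,

$$
Q\ge D-2m+m^2/R. \tag{4}
$$

Consequently, if an $M$-state protocol satisfies (2), every target obeys

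$$
1/t\ge2\sqrt{1+1/M}-2C. \tag{5}
$$

*Proof.* Let $V(y)$ be the mean number of visits needed to finish the cycle from state $y$, and set $V=0$ once it is finished. Let $\xi_k$ be the decrease of $V$ at the $k$th visit. The variables $1-\xi_k$ are martingale differences with sum $D-m$. Hence

$$
Q=\sum_k(1-\xi_k)^2=D-2m+\sum_k\xi_k^2
$$

has mean $\operatorname{Var}D$. Erasing the loops of the path leaves at most $R$ steps, whose $\xi_k$ sum to $m$. Cauchy–Schwarz gives (4).

Taking expectations with $R\le M$ yields $\mathbb E[D^2]\ge(1+1/M)m^2-m$. By convexity this also holds for a random starting state. Then (3) gives $(1+1/M)m^2-(1+2Ct)m+t^2\le0$. The discriminant must be nonnegative, which is (5). ∎

### C. Exact Gaps with Up to Four States

**Theorem 1.** If $\bar\mu\le3$, then $\gamma(1)=\gamma(2)=\gamma_{\rm RR}$, and RR-P attains this value. This covers Model 1, and Model 2 with $\lambda\le0.6$.

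*Proof.* RR-P has $D=1$ and $\mathbb E_p[A]=\mu(p)$. It satisfies (2) with $\theta=1/\zeta$ and $2C=\zeta+1/\zeta$, which recovers the upper bound of [5].

Suppose a two-state protocol satisfies (2) with $2C<\zeta+1/\zeta$, and put $u=\zeta\theta$. We first show that

$$
2<u<9/4. \tag{6}
$$

Since $\gamma_{\rm RR}<1/8$, Lemma 4(ii) gives $\theta>\sqrt2$. If $\theta<2$, Lemma 4(i) with $d=2$ gives $2/\theta<\zeta$. So $u>2$ in all cases. Next, (5) at $t=\rho\theta=\zeta u$ gives $1/u>\sqrt6\,\zeta-\zeta^2-1$. This concave function exceeds $4/9$ at both $\zeta=1$ and $\zeta=3^{1/4}$, which proves (6).

At $p=0$ and $p=1$, inequality (2) and Lemma 1 give

$$
\mathbb E_0[(D-u)(D-u/\rho)]<0,\qquad \mathbb E_1[(D-u)(D-\rho u)+u^2I/\rho]<0. \tag{7}
$$

Let $\tau_x$ be the index of the first nonempty visit, starting from state $x$. No feedback precedes that visit, so the law of $\tau_x$ does not depend on $p$.

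At $p=0$ we have $D=\tau$. Hence some state $x$ satisfies

$$
\mathbb E[(\tau_x-u)(\tau_x-u/\rho)]<0, \tag{8}
$$

and Jensen's inequality gives $m:=\mathbb E[\tau_x]<u$.

At $p=1$ we claim that, on every path,

$$
(D-u)(D-\rho u)+u^2I/\rho\ \ge\ (\rho-1)u(u-\tau).
$$

If $I=0$, then $D=\tau$, and the two sides differ by $(\tau-u)^2$. If $I=1$, the left side is at least $u^2(1/\rho-(\rho-1)^2/4)>0.44u^2$, because $\rho\le\sqrt3$. The right side is at most $(\rho-1)(1-1/u)u^2<0.41u^2$ by (6). This proves the claim, and (7) now shows that some state $y$ has $\mathbb E[\tau_y]>u$.

The two states are therefore $x$ and $y$, and from either one the mean wait is at least $m$. Consequently

$$
\mathbb E\frac{\tau_x(\tau_x+1)}2=\sum_{k\ge0}\mathbb E(\tau_x-k)^+\ge m\sum_{k\ge0}\Pr(\tau_x>k)=m^2 .
$$

Substituting in (8) gives $2m^2-(1+u+u/\rho)m+u^2/\rho<0$. The discriminant is positive, so $1/u+1+1/\zeta^2>2\sqrt2/\zeta$. As $u>2$, this implies $(\zeta-\sqrt2)(\zeta-\sqrt2/3)>0$. That is false for $1\le\zeta\le3^{1/4}$. ∎

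**Definition 2.** In *penalized round-robin* with $M$ states, a transmitting terminal repeats its packet until delivery. It then skips $M-2$ visits if the first attempt succeeded, and $M-1$ visits otherwise. Its state is the number of visits still to be skipped.

**Theorem 2.** For Model 1, and for Model 2 with $\lambda=1/2$,

$$
\gamma(3)=\frac1{24},\qquad\gamma(4)=\frac1{48}.
$$

Penalized round-robin attains both values.

*Proof.* For $M\in\{3,4\}$, let $t_*=\sqrt{M(M-1)}$ and $2C_*=(2M-1)/t_*$. Then $C_*^2-1=\frac1{4M(M-1)}$.

*Lower bound.* Both models have $\rho>1.62$, and hence $\gamma_{\rm RR}>1/24$. If (2) holds with $C<C_*$, Lemma 4(ii) gives $\theta>t_*$. Then (5) at $t=\rho\theta$ gives

$$
1/\rho>2\sqrt{M^2-1}-2M+1>0.65,
$$

a contradiction.

*Upper bound.* Penalized round-robin has $\mathbb E_p[A]=\mu(p)$, $\mathbb E_p[D]=M-1+p$, and $D^2=(2M-1)D-t_*^2$. Put

$$
p_*=\frac{M-1}{2M-1},\quad w=\frac{t_*^2}{2M-1},\quad q=p-p_*,\quad \chi=\sqrt{\frac{\mu(p)}{\mu(p_*)}},
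$$

and choose $\theta$ so that $t=t_*\chi$. With $C=C_*$, the left side of (2) equals

$$
(2M-1)(\chi-1)\big(w(\chi-1)-q\big).
$$

Since $\chi-1$ has the sign of $q$, it suffices to show $w|\chi-1|\le|q|$.

In both models $(k+1)\kappa_k\le1$. Hence $\mu'\le\mu$ and $|\chi-1|\le|e^{q/2}-1|$. For $q\le0$, the claim follows from $w<2$. For $q\ge0$, convexity reduces it to the endpoint $q=1-p_*$. There it reads $e^{3/10}\le3/2$ for $M=3$ and $e^{2/7}\le4/3$ for $M=4$. Both are true. ∎

### D. Asymptotically Optimal Gap with Many States

For a gap of $\varepsilon$, the cycle length must match its target to relative accuracy about $\sqrt\varepsilon$. This suggests about $\varepsilon^{-1/2}$ different countdowns, each about $\varepsilon^{-1/2}$ states long. The constant depends on how many targets one countdown can serve.

For $s>0$, define

$$
F_s(t)=\min_{h\in\mathbb Z+\frac12,\ h>t}\Big(h+\frac s{h-t}\Big),\qquad \omega(s)=\lim_{j\to\infty}\frac{F_s^j(t)}j, \tag{9}
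$$

where $F_s^j$ is the $j$th iterate. Appendix C shows that one integer-valued random variable can be within mean square error $s+1/4$ of every point of $[t,F_s(t)]$. The map $F_s$ commutes with integer shifts, and $\omega(s)$ is its rotation number.

**Lemma 6.** The limit in (9) exists, does not depend on $t$, and is nondecreasing in $s$. Moreover:

(i) $|F_s^j(t)-t-j\omega(s)|\le1$.

(ii) If $t'=F_s(t)$ and $h$ attains the minimum, then $(h-t)(t'-h)=s$ and $|\frac{t+t'}2-h|\le\frac12$.

(iii) $\max\{1,2\sqrt s\}\le\omega(s)\le\sqrt{1+4s}$.

(iv) $\omega(s)=1$ for $s\le1/4$. For $k\ge2$ and $s_k=\big(4\cos^2\frac\pi{k+2}\big)^{-1}$, we have $\omega(s_k)=1+1/k$.

*Proof.* See Appendix B. ∎

**Theorem 3.** For Model 1, and for Model 2 with any $\lambda\in(0,1)$,

$$
\lim_{M\to\infty}M\gamma(M)=c:=\frac12\int_0^{(\bar\mu-1)/4}\frac{ds}{\omega(s)} .
$$

*Proof.* See Appendix C. ∎

The protocols attaining $c$ use working memory during rare long visits. The order $1/M$ does not depend on this freedom.

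**Theorem 4.** Under the same models, require every decision, including those within a visit, to be made by a single randomized $M$-state automaton that reads one ACK/NACK at a time. The optimal gap is still $\Theta(1/M)$.

*Proof.* See Appendix D. ∎

**Remark 1.** Lemma 3 uses only profiles with two distinct error probabilities. All our lower bounds therefore hold already on such networks, with the two values chosen according to the protocol.

## IV. Numerical Results

The table gives the optimal gaps. Every entry follows from the theorems, without simulation.

| States | Model 1 | Model 2, $\lambda=1/2$ |
|---|---|---|
| 1 or 2 | 6.38% | 6.01% |
| 3 | $1/24\approx4.17\%$ | $1/24$ |
| 4 | $1/48\approx2.08\%$ | $1/48$ |
| $M\to\infty$ | $\sim c/M$, $\ 0.193<c<0.201$ | $\sim c/M$, $\ 0.187<c<0.194$ |

The bounds on $c$ come from Lemma 6(iv) and monotonicity. The integrand equals $1$ on $(0,1/4]$ and lies in $[6/7,1]$ on $[1/4,s_6]$. On $[s_{k+1},s_k]$ it lies in $[\frac k{k+1},\frac{k+1}{k+2}]$. Here

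$$
(s_2,\dots,s_6)\approx(0.5,\ 0.38197,\ 0.33333,\ 0.30798,\ 0.29289),
$$

and the upper limits of integration for the two models are approximately $0.42957$ and $0.41041$.

## V. Conclusions

On a large token ring of identical, unsynchronized terminals, the 6.4% guarantee of RR-P for fading channels cannot be improved with one bit per terminal. Two bits reduce it to exactly $1/48$, and $M$ states reduce it to $(c+o(1))/M$ with $c$ close to $0.2$.

We have not determined $\gamma(M)$ for individual $M\ge5$, or the sharp constant in Theorem 4. The results concern long-run averages, and the many-state constructions adapt slowly. A shared clock, a token that carries data, or a cost for passing the token would each require a new analysis.

## Appendix A: Proof of Lemma 2

Condition first on the recurrent class of every terminal, and let $a_n,b_n$ be the conditional values of $a,b$. Terminal $n$ uses $a_n$ slots per visit on average. Since $H$ takes each of the values $0,\dots,D-1$ once per cycle, $b_n=2\mathbb E[H]+1$. By regularity and $a_n\ge1/b_n$, the mean round length $S=\sum_na_n$ is $\Theta(N)$.

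Fix terminal $n$. Let $B_j$ be the length of its $j$th visit. Let $W_j$ be the number of slots used by the other terminals between its visits $j$ and $j+1$. The terminals' chains are independent and stationary. So $(W_j)$ is independent of terminal $n$, and

$$
\mathbb E[W_jW_{j-i}]=S^2+O(N)\quad\text{uniformly in }i\ge0.
$$

Evaluate $H$ just after visit $j$, and put $Z=B_{j-H}+\dots+B_{j+1}$. The sum of the ages of terminal $n$ from the end of visit $j$ to the end of visit $j+1$ is

$$
W_j\sum_{i=1}^HW_{j-i}+\tfrac12W_j^2,
$$

up to an error of at most $(W_j+B_{j+1})(Z+1)+B_{j+1}\sum_{i=0}^HW_{j-i}$.

Cauchy–Schwarz gives $\mathbb E[Z]=O\big(1+\sum_i\sqrt{\Pr(H\ge i)}\big)=O(1)$. Given the past, $B_{j+1}$ has a bounded second moment. The error therefore has mean $O(N)$, and the mean age sum per round is $S^2b_n/2+O(N)$.

Rounds have long-run mean length $S$ whatever the relative phases of the terminals. By the Markov renewal-reward theorem, the average age of terminal $n$ is $Sb_n/2+O(1)$. Averaging over $n$, and then over the independent recurrent classes, proves the first statement.

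This calculation does not require the terminals to use the same protocol. Let terminal $n$ deliver persistently at every $d_n$th visit, with a uniformly random phase, where $d_n=\lceil\theta\sqrt{\mu(p_n)}\rceil$. Then $a_n\le\sqrt{\mu(p_n)}/\theta$ and $b_n\le(\theta+1)\sqrt{\mu(p_n)}$. Letting $N\to\infty$ and then $\theta\to\infty$ matches (1). ∎

## Appendix B: Proof of Lemma 6

The map $F_s$ is nondecreasing in both $t$ and $s$, and $F_s(t+1)=F_s(t)+1$. Hence $F_s^j(t)-t$ varies by at most one as $t$ varies. Its supremum is subadditive in $j$ and its infimum is superadditive. This is Poincaré's classical argument, and it gives the limit, its monotonicity and (i).

Let $z_*>0$ solve $z_*(z_*+1)=s$. With $z=h-t$, the quantity being minimized is $t+z+s/z$. The strictly convex function $z+s/z$ equals $\sqrt{1+4s}$ at both ends of $[z_*,z_*+1]$. The admissible values of $z$ are spaced one apart, so the minimizers are exactly those in this interval. For them, $s/z$ lies in the same interval. This gives (ii), and also $2\sqrt s\le F_s(t)-t\le\sqrt{1+4s}$. Each iteration passes a half-integer, so $\omega\ge1$. This proves (iii).

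Since $F_{1/4}(0)=1$, we have $\omega=1$ on $(0,1/4]$. For $s=s_k$, put $\phi=\pi/(k+2)$ and

$$
z_j=\frac{\sin((j+2)\phi)}{2\cos\phi\,\sin((j+1)\phi)},\qquad0\le j\le k.
$$

Then $z_0=1$, $z_{j+1}=1-s/z_j$ and $z_k=0$. The sequence decreases because $s>1/4$, and $z_{k-1}=s$. Thus $z_j\in[s,1]\subset[z_*,z_*+1]$ for $j<k$. The points $t_j=j+\frac12-z_j$ therefore satisfy $F_s(t_j)=t_{j+1}$. As $t_k=t_0+k+1$, we obtain $\omega(s_k)=1+1/k$. ∎

## Appendix C: Proof of Theorem 3

### A. Achievability

Fix $\delta>0$, let $\varepsilon$ be small, and put $\theta=(1+\delta)/(2\sqrt\varepsilon)$. Cover $[\theta,\rho\theta]$ by blocks $[T,(1+\delta)T]$ with $T=\theta(1+\delta)^i$. For each block set $s=\varepsilon T^2-1/4>0$. By Lemma 6(i) and (iii), at most $\delta T/\omega(s)+2$ intervals $[F_s^j(T),F_s^{j+1}(T)]$ cover the block.

To each such interval $[t_1,t_2]$, with minimizer $h$, assign a separate countdown with $h+\frac12$ states. A terminal using it delivers persistently and then draws its next cycle length from $\{h-\frac12,h+\frac12\}$ with mean $(t_1+t_2)/2$. Lemma 6(ii) makes this possible. For every $\hat t\in[t_1,t_2]$,

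$$
\mathbb E(D-\hat t)^2=\tfrac14+s+(\hat t-t_1)(\hat t-t_2)\le\varepsilon T^2\le\varepsilon\hat t^2. \tag{10}
$$

Each countdown has at most $(1+\delta)T+O(1)$ states. The numbers $v_i=\varepsilon T^2$ do not depend on $\varepsilon$. So the total number $M$ of states satisfies

$$
\limsup_{\varepsilon\to0}\varepsilon M\le c_\delta:=(1+\delta)\sum_i\frac{\delta v_i}{\omega(v_i-1/4)} .
$$

We have $v_{i+1}-v_i=(2\delta+\delta^2)v_i$, and $1/\omega$ is bounded and monotone. These Riemann sums therefore give $c_\delta\to c$ as $\delta\to0$.

The terminal selects its countdown by rare random updates, a device familiar from finite-memory learning [14]. After each regular delivery, with probability $\nu^{-2}$, it keeps the token and sends $\nu$ fresh packets once each. If a fraction $\hat p$ of them fail, it adopts a countdown whose interval contains $\hat t=\theta\sqrt{\mu(\hat p)}$. Otherwise it keeps its current countdown.

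The update probability is the same for all countdowns. Hence the stationary law is unique, and the countdown of a steady-state cycle is distributed as the one chosen from a fresh $\hat p$. Also $\mathbb E_p[A]=\mu(p)+1/\nu$. By (10),

$$
\|D-t\|_2\le\sqrt\varepsilon\,\|\hat t\|_2+\|\hat t-t\|_2\longrightarrow\sqrt\varepsilon\,t\qquad(\nu\to\infty),
$$

uniformly in $p$. Choosing $\nu$ large for each $\varepsilon$, we obtain (2) with $2C-2\le(1+\delta+o(1))\varepsilon$. Lemma 3 gives $\Gamma\le(1+\delta+o(1))\varepsilon$. Since $\gamma$ is nonincreasing, $\limsup M\gamma(M)\le(1+\delta)c_\delta$. Now let $\delta\to0$.

### B. Converse

Consider any sequence of protocols with $\Gamma\le\varepsilon$ and $\varepsilon\downarrow0$. We show that $\liminf\varepsilon M\ge c$. Taking $\varepsilon=\gamma(M)+M^{-2}$ then completes the proof.

Apply Lemma 3 with $2C=2+\varepsilon$. By (3), $\mathbb E_p[D]=(1+O(\sqrt\varepsilon))t$. So (2) gives, uniformly in $p$,

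$$
\mathbb E_p\big[(D-t)^2+t^2(A/\mu(p)-1)\big]\le(1+o(1))\varepsilon t^2. \tag{11}
$$

Lemma 4(ii) shows that $\theta\to\infty$. Eventually some half-integer in $[\theta,\theta+1]$ is a target, and (11) then yields

$$
\varepsilon\theta^2\ge\tfrac14-o(1). \tag{12}
$$

Fix small $\delta,\eta>0$. Choose $\beta\in[1/2,1)$ and then an integer $J$ such that

$$
40(1-\beta)\le\delta/4,\qquad(1+\delta)(1-\beta^J)\ge1+\delta/2 .
$$

Implied constants below may depend on these parameters.

**Step 1: each target needs many states.** Fix $p$. For a terminal started in a state $y$ in the support of $\pi_p$, let cycle $0$ run through its first delivering visit. Let $X_k$, $D_k$ and $A_k$ be the starting state, length and airtime of cycle $k$. Write $\mathbb E^y$ for the corresponding expectation, and define

$$
\ell(y)=\frac{\mathbb E^y[(D_0-t)^2+t^2(A_0/\mu(p)-1)]}{\varepsilon t^2},\qquad U(y)=(1-\beta)\sum_{k\ge0}\beta^k\,\mathbb E^y\ell(X_k).
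$$

By Lemma 1,

$$
\mathbb E^y(D_0-t)^2\le\varepsilon t^2\ell(y),\qquad\mathbb E^yA_0\le\bar\mu\,(1+\varepsilon\ell(y)). \tag{13}
$$

Let $x$ minimize $U$ among the states that start a steady-state cycle with positive probability, and put $U_*=U(x)$. By stationarity and (11), $U_*\le1+o(1)\le2$. Also $U(X_k)\ge U_*$ for $k\ge1$. Expanding $U(x)$ over one cycle and over two gives

$$
U_*=(1-\beta)\ell(x)+\beta\,\mathbb E^xU(X_1)=(1-\beta)\big(\ell(x)+\beta\,\mathbb E^x\ell(X_1)\big)+\beta^2\,\mathbb E^xU(X_2).
$$

Together with (13), these identities imply, for small $\varepsilon$,

$$
\ell(x)\le2,\quad\mathbb E^x[U(X_1)-U_*]\le4(1-\beta),\quad\mathbb E^x\ell(X_1)\le6,\quad\mathbb E^x[A_0+A_1]\le3\bar\mu .
$$

Call a state $y$ in the support of $\pi_p$ *good for $p$* if

$$
\mathbb E^y[U(X_1)-U_*]\le40(1-\beta),\qquad\mathbb E^y\ell(X_1)\le60,\qquad\mathbb E^y[A_0+A_1]\le30\bar\mu. \tag{14}
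$$

Evaluate the three left sides along the arrival states of cycle $0$ started from $x$, and set them to zero when that cycle ends. Each is a nonnegative supermartingale. By the maximal inequality, each condition fails somewhere in the cycle with probability at most $1/10$.

Let $Q$ be as in Lemma 5. Since $\ell(x)\le2$, each of the events $Q>20\varepsilon t^2$ and $|D_0-t|>5\sqrt\varepsilon\,t$ also has probability at most $1/10$. Moreover $|\mathbb E^xD_0-t|\le\sqrt{2\varepsilon}\,t$. Some path avoids all five bad events. Applying (4) to that path gives

$$
\#\{\text{states good for }p\}\ge(1-o(1))\frac t{1+20\varepsilon t}. \tag{15}
$$

**Step 2: separated targets share no good state.** Let $p<p'$ lie in $[\eta,1-\eta]$. Call their targets $t<t'$ *separated* if some half-integer $h\in[t,t']$ satisfies

$$
\tfrac14+(h-t)(t'-h)\ge(1+\delta)\varepsilon t'^2. \tag{16}
$$

Suppose they are separated and $y$ is good for both. We derive a contradiction for small $\varepsilon$.

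First, $p$ and $p'$ must be close. Starting from $y$ under $p$, (13), (14) and Markov's inequality show that the event

$$
|D_1-t|\le16\sqrt\varepsilon\,t,\qquad A_0+A_1\le120\bar\mu
$$

has probability at least $1/2$. Every transmission outcome is at least $\eta$ times as likely under $p'$ as under $p$. So this event has probability at least $\eta^{120\bar\mu}/2$ under $p'$. But under $p'$ we have $\mathbb E^y(D_1-t')^2\le60\varepsilon t'^2$. Therefore $t'-t=O(\sqrt\varepsilon\,t')$. Since $\mu'\ge1$, it follows that $p'-p=O(\sqrt\varepsilon)$.

Now couple the two runs from $y$, using the same private coins and one common uniform variable for each transmission. While the runs agree, a transmission separates them with probability at most $p'-p$. The first condition in (14) gives $\mathbb E^y\ell(X_k)=O(1)$ for $1\le k\le J$. By (13) and (14), cycles $0,\dots,J$ then contain $O(1)$ transmissions in expectation. Hence the runs agree through cycle $J$ with probability $1-O(\sqrt\varepsilon)$.

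Choose $\alpha\in[0,1]$ with $\alpha t+(1-\alpha)t'=h$. By (16), every integer $d$ satisfies

$$
\alpha\frac{(d-t)^2}{\varepsilon t^2}+(1-\alpha)\frac{(d-t')^2}{\varepsilon t'^2}\ge\frac{(d-h)^2+(h-t)(t'-h)}{\varepsilon t'^2}\ge1+\delta .
$$

Apply this to $D_1,\dots,D_J$ on the event that the runs agree, with weights $(1-\beta)\beta^{k-1}$. By (13), the $\alpha$-weighted average of the two values of $\mathbb E^yU(X_1)$ is at least

$$
(1+\delta)(1-\beta^J)(1-o(1))\ge1+\delta/2-o(1).
$$

By (14), each of the two values is at most $1+\delta/4+o(1)$. This is the contradiction.

**Step 3: counting.** Use those blocks $[T,(1+\delta)T]$, $T=\theta(1+\delta)^i$, that lie in $[\theta\sqrt{\mu(\eta)},\theta\sqrt{\mu(1-\eta)}]$. Their indices do not depend on $\varepsilon$. For each block put $s=(1+\delta)^3\varepsilon T^2-1/4$, which is eventually positive by (12).

Select as targets the iterates $F_s^j(T)$, $j\ge1$, that lie in the block. By Lemma 6, there are at least $\delta T/\omega(s)-2$ of them, and this number tends to infinity.

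Any two selected targets $t<t'$ are separated, even if they lie in different blocks. Indeed, $t'=F_s(t'')$ for some $t''\ge t$, where $s$ belongs to the block of $t'$. The minimizer $h$ for $t''$ satisfies $(h-t)(t'-h)\ge s$, which implies (16). Step 2 and (15) therefore give

$$
\varepsilon M\ge(1-o(1))\sum_{\rm blocks}\frac{\delta\,\varepsilon T^2}{(1+20\varepsilon T)\ \omega\big((1+\delta)^3\varepsilon T^2-\frac14\big)}. \tag{17}
$$

Pass to a subsequence that realizes $\liminf\varepsilon M$ and on which $\varepsilon\theta^2\to v\in[1/4,\infty]$.

If $v=\infty$, Lemma 6(iii) bounds each term of (17) below by a constant multiple of $\big(1/(\sqrt\varepsilon\,T)+20\sqrt\varepsilon\big)^{-1}$. This tends to infinity.

If $v<\infty$, then $\varepsilon T\to0$ and $\varepsilon T^2\to v_i=v(1+\delta)^{2i}$. By monotonicity of $\omega$,

$$
\liminf\varepsilon M\ge\sum_i\frac{\delta v_i}{\omega((1+\delta)^4v_i-1/4)} .
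$$

Letting $\delta\to0$ and then $\eta\to0$ yields

$$
\liminf\varepsilon M\ge G(v):=\frac12\int_v^{\bar\mu v}\frac{dz}{\omega(z-1/4)} .
$$

Finally, for $v>1/4$, Lemma 6(iii) gives $\omega(\bar\mu v-\frac14)\le2\sqrt{\bar\mu v}$ and $\omega(v-\frac14)\ge\max\{1,\sqrt{4v-1}\}\ge\sqrt{2v}$. The function $G$ is absolutely continuous, and almost everywhere

$$
2G'(v)\ge\frac{\sqrt{\bar\mu}-\sqrt2}{2\sqrt v}>0 .
$$

Hence $G(v)\ge G(1/4)=c$. ∎

## Appendix D: Proof of Theorem 4

Such an automaton is an $M$-state protocol, so Theorem 3 gives the lower bound.

For the upper bound, fix a large integer $L$. For $j=0,\dots,L$, provide a countdown of fixed period $\lceil L\sqrt{\mu(j/L)}\rceil$, with $O(1)$ extra states for persistent transmission.

Add Samaniego's random walk [9] on $\{0,\dots,L^2\}$. At position $i$, the terminal sends one fresh packet. After a NACK it moves up with probability $1-i/L^2$, and after an ACK it moves down with probability $i/L^2$. Otherwise it stays. The unique stationary law of the walk is $\mathrm{Binomial}(L^2,p)$. The automaton has $O(L^2)$ states in total.

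After a delivery in countdown $j$, with a small probability $\sigma$, the terminal keeps the token and runs the walk from $jL$. It stops when, after at least one step, the position is a multiple $j'L$, and it adopts countdown $j'$.

From any other position, the walk reaches a multiple of $L$ within $L$ steps with probability at least $(2L^2)^{-L}$. So these excursions have exponential tails uniformly in $p$. We choose $\sigma$ so small that $\mathbb E_p[A]\le\mu(p)+L^{-2}$.

The countdown index is a lazy version of the walk observed at multiples of $L$. Its stationary weights $w_j$ are therefore proportional to the binomial probabilities at $jL$. For $p\in\{0,1\}$, they are concentrated at $j=Lp$. For $0<p<1$ and $z=i/L^2\ge p$, the ratio of the binomial probabilities at $i+1$ and $i$ is at most

$$
\frac{(1-z)p}{z(1-p)}\le\frac{1-z}{1-p}\le e^{-(z-p)} .
$$

Thus $w_{j+1}\le e^{-(j-Lp)}w_j$ for $j\ge Lp$, and symmetrically below $Lp$. It follows that $\mathbb E(j-Lp)^2=O(1)$, uniformly in $p$ and $L$.

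Take $\theta=L$. Since $\sqrt\mu$ is Lipschitz, $\mathbb E_p(D-t)^2=O(1)$. Hence (2) holds with $2C-2=O(L^{-2})$, and Lemma 3 gives $\Gamma=O(L^{-2})$. Taking $L$ of order $\sqrt M$ completes the proof. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[3] Z. Jiang, "Analyzing age of information in multiaccess networks by fluid limits," arXiv:2012.13663, 2020.

[4] S. K. Kaul and R. D. Yates, "Status updates over unreliable multiaccess channels," arXiv:1705.02521, 2017.

[5] Z. Jiang, "Round-robin is provably near-optimal for minimizing age with HARQ over heterogeneous unreliable multiaccess channels," arXiv:2010.10861, 2020.

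[6] Z. Jiang, Y. Huang, S. Zhang, and S. Xu, "Analysis on asymptotic optimality of round-robin scheduling for minimizing age of information with HARQ," *IEICE Trans. Commun.*, vol. E104-B, no. 12, 2021.

[7] E. T. Ceran, D. Gündüz, and A. György, "A reinforcement learning approach to age of information in multi-user networks with HARQ," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[8] J. Park and M. van der Schaar, "Medium access control protocols with memory," arXiv:0906.0531, 2009.

[9] F. J. Samaniego, "Estimating a binomial parameter with finite memory," *IEEE Trans. Inf. Theory*, 1973.

[10] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, 1986.

[11] T. Berg, O. Ordentlich, and O. Shayevitz, "Deterministic finite-memory bias estimation," arXiv:2206.09390, 2022.

[12] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, 1987.

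[13] M. Telek, "Minimal coefficient of variation of discrete phase type distributions," in *Proc. 3rd Int. Conf. Matrix-Analytic Methods in Stochastic Models*, 2000.

[14] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.
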